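\documentclass[a4paper,reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wc}{\rightharpoonup}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\NE}{\ensuremath{(\sharp)}}
\newcommand{\WC}{\ensuremath{(\flat_\delta)}}
\newcommand{\LL}{\ensuremath{(\Lambda)}}

\begin{document}

\title[Sharp thresholds for fixed point iterations]{Sharp thresholds for fixed point iterations\\ under an approximate-orbit condition}
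\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{47H09, 47H10, 47J26, 65J15, 65Y20}
\keywords{Fixed point iterations, relaxation parameter, Opial spaces, asymptotic regularity, Jung constant, query complexity}

\begin{abstract}
A recent theorem of Wihler gives weak convergence of the iteration $x_{n+1}=\tau x_n+(1-\tau)f(x_n)$ under asymptotic hypotheses. One of them restricts expansion along approximate orbits of relative tolerance $\delta$, and the theorem requires $\tau\le\delta$. We study how far this result can be improved for self-maps of bounded closed convex sets. In the class of all reflexive Opial spaces, the restriction $\tau\le\delta$ is optimal. In Hilbert spaces, it can be relaxed to $\delta\ge\tau/\sqrt{1+\tau^3}$. This bound is optimal for $\tau\le0.5698\ldots$, and all $\tau\in(0,1)$ are allowed precisely when $\delta\ge1/\sqrt2$. For continuous maps in Hilbert spaces that satisfy the approximate-orbit condition, the residuals decay at a uniform rate precisely when $\delta>1/\sqrt{1+\tau}$. Finally, we consider arbitrary algorithms for such maps on $\ell_q$-powers, $1\le q<\infty$, of a finite-dimensional convex body. The number of evaluations needed to reach a fixed small residual jumps from bounded to exponential in the dimension as $\delta$ falls below the ratio of the Chebyshev radius to the diameter.
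\end{abstract}

\maketitle

\section{Fixed point iterations and approximate orbits}

When successive approximations for a nonlinear equation $x=f(x)$ fail to converge, a common remedy is to damp them. This leads to the scheme
\begin{equation}\label{eq:it}
x_{n+1}=g_\tau(x_n):=\tau x_n+(1-\tau)f(x_n),\qquad n\ge0,
\end{equation}
with a relaxation parameter $\tau\in(0,1)$. Throughout, $\M$ is a bounded, closed and convex subset of a real Banach space $\X$, its diameter is $d>0$, the mapping $f:\M\to\M$ is a \emph{self-map}, and $x_0\in\M$. We write
\[
y_n:=f(x_n)-x_n,\qquad r_n:=\norm{y_n}\le d,
\]
for the residuals, and $\Fix(f)$ for the set of fixed points.

The classical theory of~\eqref{eq:it} concerns non-expansive mappings. Wihler~\cite{Wih26} has proposed to replace non-expansiveness by three asymptotic conditions. To state them, let $\delta\in(0,1)$, and call a sequence $\{z_n\}_n\subset\M$ a \emph{$\delta$-orbit} if
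\[
\limsup_{n\to\infty}\norm{z_{n+1}-f(z_n)}\le\delta d.
\]
\begin{enumerate}
\item[\WC] Every $\delta$-orbit with $\limsup_n\norm{z_{n+1}-z_n}>0$ satisfies
\[
\limsup_{n\to\infty}\norm{f(z_{n+1})-f(z_n)}\le\limsup_{n\to\infty}\norm{z_{n+1}-z_n}.
\]
\item[\NE] The mapping $g_\tau$ is \emph{weakly sequentially non-expansive}: if $z_n\wc z$ in $\M$, then
\[
\liminf_{n\to\infty}\norm{g_\tau(z_n)-g_\tau(z)}\le\liminf_{n\to\infty}\norm{z_n-z}.
\]
\item[\LL] The limit $\lim_n\norm{x_n-p}$ exists for each $p\in\Fix(f)$.
\end{enumerate}
Here, \WC{} is the contrapositive form of condition $(\flat)$ in~\cite[\S2]{Wih26}, with the constant displayed. It becomes stronger as $\delta$ grows, and non-expansive mappings satisfy it for every~$\delta$. We ask how large $\delta$ must be to retain each of three features of the non-expansive theory.

\subsection*{I. Freedom in the relaxation parameter}
Recall that $\X$ is an \emph{Opial space} if $z_n\wc z$ implies $\liminf_n\norm{z_n-z}<\liminf_n\norm{z_n-w}$ for all $w\ne z$. Hilbert spaces and finite-dimensional spaces are examples. For non-expansive $f$ in a reflexive Opial space, the results of Opial~\cite{Opi67} and Ishikawa~\cite{Ish76} show that~\eqref{eq:it} converges weakly for \emph{every} $\tau\in(0,1)$.

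We call a pair $(\delta,\tau)\in(0,1)^2$ \emph{admissible} for a class of spaces if, in each space of the class, the conditions \WC, \NE{} and \LL{} always imply that $\{x_n\}_n$ converges weakly to a fixed point. In our setting, \cite[Thm.~4.1]{Wih26} says that the pairs with $\tau\le\delta$ are admissible for reflexive Opial spaces. (That theorem is formulated for maps $\M\to\X$ in Opial spaces, but its proof uses reflexivity and the bound $r_n\le d$.) Since $\tau\le\delta$ forbids \emph{strong} damping, one may suspect that the restriction is merely technical. We know of no earlier result on admissibility for $\tau>\delta$.

\subsection*{II. Uniform rates}
For non-expansive mappings, $r_n/d\to0$ uniformly in $f$ and $x_0$; see~\cite{GK83}. The rate is $O(n^{-1/2})$ in any normed space~\cite{BB96,CSV14}. Kirk~\cite{Kir00} proved that uniformity persists for \emph{directionally non-expansive} mappings, for which $\norm{f(z)-f(x)}\le\norm{z-x}$ is required only when $z$ lies on the segment from $x$ to $f(x)$. No rate under \WC{} is given in~\cite{Wih26}.

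\subsection*{III. Independence of the dimension}
These rates show that approximate fixed points of non-expansive mappings can be found with a number of evaluations that does not depend on the dimension; see~\cite{Dia25} for extensions to mildly expansive mappings. For general Lipschitz mappings, exponentially many evaluations are needed. This is due to Hirsch, Papadimitriou and Vavasis~\cite{HPV89}, and was extended to randomized algorithms in~\cite{Bab16} and to the Euclidean norm in~\cite{Rub16}. These results do not say on which side the mappings with property \WC{} fall.

\subsection*{Goal of the paper}
We show that no pair with $\tau>\delta$ is admissible for the class of all reflexive Opial spaces (Theorem~\ref{thm:opial}). In Hilbert spaces, the pairs with $\delta\ge\tau/\sqrt{1+\tau^3}$ are admissible. For $\tau\le0.5698\ldots$ there are no others, and the restriction on $\tau$ disappears exactly at Jung's constant $\delta=1/\sqrt2$ (Theorem~\ref{thm:hilbert}). The counterexamples are finite-dimensional Lipschitz mappings whose undamped iteration reaches the fixed point in finitely many steps, so it is the damping that destroys convergence.

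For continuous mappings with property \WC, we then identify $\delta=1/\sqrt{1+\tau}$ as the threshold for a uniform rate in Hilbert spaces (Theorem~\ref{thm:rate}). On $\ell_q$-powers of a convex body, $1\le q<\infty$, we prove that the Chebyshev radius separates dimension-free from exponential cost (Theorem~\ref{thm:query}).

\section{Decay of residuals}

The positive halves of our theorems rest on the following facts. Their proofs use the identities
\begin{equation}\label{eq:id}
x_{n+1}-x_n=(1-\tau)y_n,\qquad y_{n+1}-\tau y_n=f(x_{n+1})-f(x_n).
\end{equation}

\begin{proposition}\label{prop:res}
Let $f$ be continuous and satisfy \WC, and let $\tau\in(0,1)$.
\begin{enumerate}[\rm(a)]
\item If $\tau\limsup_n r_n\le\delta d$, then $r_n\to0$.
\item If $r_0<\delta d$, then $\{r_n\}_n$ is non-increasing. For each $\eta\in(0,1)$ we have $r_n<\eta d$ from an index on that depends only on $\tau$ and $\eta$. If $\X$ is a Hilbert space, then
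\begin{equation}\label{eq:sqrt}
r_n\le\frac{3d}{(1-\tau)\sqrt{\tau n}},\qquad n\ge1.
\end{equation}
\item If $\dim\X=N<\infty$ and $\tau<\delta$, then $r_n<\delta d$ for some $n\le C^N$, where $C$ depends only on $\tau$ and $\delta$.
\end{enumerate}
\end{proposition}

Part (a) is implicit in the proof of~\cite[Thm.~4.1]{Wih26}, and the uniformity in (b) comes from a reduction to the situation of~\cite{Kir00}. All three parts use a finite version of Ishikawa's argument~\cite[Lem.~2]{Ish76}; cf.~also~\cite{GK83} and~\cite[Lem.~4.2]{Wih26}.

\begin{lemma}\label{lem:ish}
For $\tau,\eta\in(0,1)$ there are $L\in\mathbb N$ and $\epsilon>0$, depending only on $\tau$ and $\eta$, with the following property. If $v_0,\dots,v_L\in\M$ and $w_0,\dots,w_L\in\X$ satisfy
\[
\norm{v_{j+1}-v_j-(1-\tau)w_j}\le\epsilon d,\qquad
\norm{w_{j+1}-\tau w_j}\le(1-\tau)\norm{w_L}+\epsilon d
\]
for $0\le j<L$, then $\norm{w_L}<\eta d$.
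\end{lemma}

\begin{proof}
Let $r=\norm{w_L}$, choose a functional $\phi$ of norm one with $\phi(w_L)=r$, and put $a_j=r-\phi(w_j)$. Then $a_L=0$ and $\tau a_j\le a_{j+1}+\epsilon d$, so that $a_j\le L\tau^{-L}\epsilon d$. Hence
\[
d\ge\phi(v_L-v_0)\ge L\bigl((1-\tau)(r-L\tau^{-L}\epsilon d)-\epsilon d\bigr),
\]
that is,
\[
\frac rd\le\frac1{L(1-\tau)}+\epsilon\Bigl(\frac1{1-\tau}+L\tau^{-L}\Bigr).
\]
Choose first $L$ large and then $\epsilon$ small.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:res}]
(a) Since $\norm{x_{n+1}-f(x_n)}=\tau r_n$, the iterates form a $\delta$-orbit. Suppose that $r:=\limsup_nr_n>0$. Then \WC{} and~\eqref{eq:id} give $\limsup_n\norm{y_{n+1}-\tau y_n}\le(1-\tau)r$. Take $\eta=r/(2d)$ in Lemma~\ref{lem:ish}. If $n$ is large and $r_{n+L}$ is sufficiently close to $r$, the lemma applies to $v_j=x_{n+j}$ and $w_j=y_{n+j}$. It yields $r_{n+L}<r/2$, a contradiction.

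(b) The set $\mathcal U=\{x\in\M:\norm{f(x)-x}<\delta d\}$ is open in $\M$. Each of its points has a neighborhood in which $\norm{v-f(w)}<\delta d$ for all $v,w$. For such $v,w$, the sequence $v,w,v,w,\dots$ is a $\delta$-orbit. By \WC, the mapping $f$ is therefore locally non-expansive on~$\mathcal U$.

Let $x\in\mathcal U$, $r=\norm{f(x)-x}$, and $x^t=x+t(f(x)-x)$ for $t\in[0,1]$. If $x^s\in\mathcal U$ for all $s<t$, then subdivision of the segment and continuity give
\[
\norm{f(x^t)-f(x)}\le tr,\qquad\text{and so}\qquad\norm{f(x^t)-x^t}\le tr+(1-t)r=r.
\]
Thus the segment has no first point outside $\mathcal U$, and both bounds hold for all $t\in[0,1]$. With $t=1-\tau$, induction shows that
\begin{equation}\label{eq:dir}
r_{n+1}\le r_n,\qquad\norm{y_{n+1}-\tau y_n}\le(1-\tau)r_n,\qquad n\ge0.
\end{equation}
Given $\eta$, take $L$ and $\epsilon$ from Lemma~\ref{lem:ish}. There is an integer $0\le k<\lceil1/\epsilon\rceil$ with $r_{kL}-r_{(k+1)L}\le\epsilon d$. The lemma applies to the iterates with indices $kL,\dots,(k+1)L$, whence $r_n<\eta d$ for $n\ge L\lceil1/\epsilon\rceil$.

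In a Hilbert space, squaring the second bound in~\eqref{eq:dir} gives
\[
\tau\norm{y_{n+1}-y_n}^2\le(1-\tau)(r_n^2-r_{n+1}^2).
\]
For $k\ge1$, summation by parts and the Cauchy--Schwarz inequality now yield
\begin{align*}
(1-\tau)k\,r_{2k}^2&\le\sum_{n=k}^{2k-1}\ip{y_n}{x_{n+1}-x_n}\\
&=\ip{y_k}{x_{2k}-x_k}+\sum_{n=k+1}^{2k-1}\ip{y_n-y_{n-1}}{x_{2k}-x_n}
\le d\,r_k\sqrt{k/\tau}.
\end{align*}
Hence $a_k=\sqrt k\,r_k/d$ satisfies $a_{2k}^2\le Aa_k$, where $A=2/((1-\tau)\sqrt\tau)$. As $a_1\le1\le A$, we have $a_k\le A$ whenever $k$ is a power of two. Since $\{r_n\}_n$ is non-increasing, $a_n\le\sqrt2A$ for all $n\ge1$, and~\eqref{eq:sqrt} follows.

(c) Take $L$ and $\epsilon$ from Lemma~\ref{lem:ish} for $\eta=\delta$, and decrease $\epsilon$ so that $\epsilon\le\delta-\tau$. By comparison of volumes, there are $i<j\le(1+4/\epsilon)^N$ with $\norm{x_i-x_j}\le\epsilon d/2$. Let $\{v_n\}_n$ repeat $x_i,\dots,x_{j-1}$ periodically, and put $w_n=f(v_n)-v_n$ and $r=\max_n\norm{w_n}$. The errors $\xi_n=v_{n+1}-g_\tau(v_n)$ have norm at most $\epsilon d/2$, so $\{v_n\}_n$ is a $\delta$-orbit. By \WC, or trivially if this sequence is constant,
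\[
\max_n\norm{f(v_{n+1})-f(v_n)}\le\max_n\norm{v_{n+1}-v_n}\le(1-\tau)r+\epsilon d/2.
\]
Moreover, $w_{n+1}-\tau w_n=f(v_{n+1})-f(v_n)-\xi_n$. Apply Lemma~\ref{lem:ish} to $L+1$ consecutive terms that end with $\norm{w_n}=r$. This gives $r_i\le r<\delta d$.
\end{proof}

\begin{remark}\label{rem:conv}
Two observations connect Proposition~\ref{prop:res} with admissibility.
\begin{enumerate}[(a)]
\item Contrary to a comment in~\cite[\S1]{Wih26}, condition \NE{} implies that $g_\tau$, and hence $f$, is continuous: apply it to every subsequence of a norm convergent sequence. In finite dimensions, \NE{} is equivalent to continuity.
\item In a reflexive Opial space, \NE, \LL{} and $r_n\to0$ imply weak convergence to a fixed point~\cite[Thm.~3.6]{Wih26}. Indeed, if $x_{n_k}\wc w$, then $\liminf_k\norm{x_{n_k}-g_\tau(w)}\le\liminf_k\norm{x_{n_k}-w}$, so that $g_\tau(w)=w$. If $w'\neq w$ were a second such limit, each of the numbers $\lim_n\norm{x_n-w}$ and $\lim_n\norm{x_n-w'}$ would be smaller than the other.
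\end{enumerate}
\end{remark}

\section{Admissible relaxation parameters}

\subsection{Periodic orbits in Opial spaces}

We call $f$ \emph{$\delta$-absorbing} if there is $p\in\M$ such that every $\delta$-orbit satisfies $f(z_n)=p$ for all large $n$. This implies \WC. It also implies that $\Fix(f)=\{p\}$, that the undamped iteration reaches $p$ in finitely many steps from any starting point, and that~\eqref{eq:it} converges to $p$ geometrically whenever $\tau\le\delta$.

By a \emph{periodic counterexample} for $(\delta,\tau)$ we mean a $\delta$-absorbing Lipschitz mapping in a finite-dimensional space for which~\eqref{eq:it} has a non-constant periodic orbit at constant distance from $p$. Such an example satisfies \WC, \NE{} and \LL, so it rules out admissibility.

\begin{theorem}\label{thm:opial}
A pair $(\delta,\tau)$ is admissible for the class of all reflexive Opial spaces if and only if $\tau\le\delta$. If $\tau>\delta$, then for $q=1$, and for every $q>1$ sufficiently close to $1$, there is a periodic counterexample in $\ell_q^N$ for some $N$.
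\end{theorem}

The proof requires a way of prescribing finitely many values of an absorbing mapping.

\begin{lemma}\label{lem:ext}
Let $x_1,\dots,x_m\in\M$ be distinct, and let $\gamma_1,\dots,\gamma_m:[0,1]\to\M$ be Lipschitz paths with a common initial point $p$ and with end points $u_1,\dots,u_m$. Suppose that
\begin{equation}\label{eq:tri}
\norm{x_j-\gamma_i(t)}>\delta d\qquad\text{for }1\le j\le i\le m,\quad t\in[0,1].
\end{equation}
Then there is a $\delta$-absorbing Lipschitz mapping $f:\M\to\M$ with fixed point $p$ and with $f(x_i)=u_i$ for all $i$.
\end{lemma}

\begin{proof}
Choose $\epsilon>0$ such that the distances in~\eqref{eq:tri} exceed $\delta d+2\epsilon$ and the closed balls $B_i$ of radius $\epsilon$ about the $x_i$ are disjoint. Define a Lipschitz mapping by
\[
f(x)=\begin{cases}\gamma_i\bigl(1-\norm{x-x_i}/\epsilon\bigr)&\text{if }x\in B_i\cap\M,\\ p&\text{otherwise.}\end{cases}
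\]
Give the points of $B_i$ the level $i$, and all other points the level $m+1$. Let $\norm{z-f(x)}\le\delta d+\epsilon$. If $x$ has level $i\le m$, then $f(x)$ lies on $\gamma_i$, so $z\notin B_1\cup\dots\cup B_i$ and $z$ has a higher level. If $x$ has level $m+1$, then $f(x)=p$ lies on $\gamma_m$, so $z$ has level $m+1$ as well. Thus every $\delta$-orbit eventually stays at level $m+1$, where $f=p$.
\end{proof}

Periodic orbits will be generated from the values of $f$ along them. If $\{u_n\}_{n\in\mathbb Z}\subset\M$ is periodic, then the points
\begin{equation}\label{eq:per}
x_n=(1-\tau)\sum_{k=1}^\infty\tau^{k-1}u_{n-k}\in\M
\end{equation}
have the same period and satisfy $x_{n+1}=\tau x_n+(1-\tau)u_n$.

\begin{proof}[Proof of Theorem~\ref{thm:opial}]
Admissibility for $\tau\le\delta$ is Wihler's theorem; it also follows from Proposition~\ref{prop:res}~(a) and Remark~\ref{rem:conv}. For the converse, let $1\le q<\infty$. We construct a periodic counterexample in some $\ell_q^N$ whenever
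\begin{equation}\label{eq:q}
\delta^q<\frac{\tau^q}2\Bigl(1+\frac{(1-\tau)^q}{1-\tau^q}\Bigr).
\end{equation}
For $q=1$ this reads $\delta<\tau$, so the assertion follows by continuity in $q$.

Let $\M$ consist of the non-negative vectors in the unit ball of $\ell_q^{m+1}$, where $m\ge2$. Then $d=2^{1/q}$. Let $\{u_n\}_n$ repeat the unit vectors $e_1,\dots,e_m$, and put $p=e_{m+1}$. The points $x_1,\dots,x_m$ from~\eqref{eq:per} have last coordinate zero. Their other coordinates are the numbers
\[
w_k=\frac{(1-\tau)\tau^{k-1}}{1-\tau^m},\qquad1\le k\le m,
\]
in $m$ different cyclic arrangements. So these points are distinct and equidistant from $p$.

Let $\gamma_i$ be the radial projection of the segment from $p$ to $e_i$ onto the unit sphere. If $z$ lies on $\gamma_i$ and $w\le w_1$ is the $i$th coordinate of $x_j$, then $\norm{z-we_i}\ge1-w$, and hence
\[
\norm{x_j-z}^q\ge(1-w)^q-w^q+\sum_{k=1}^mw_k^q\ge(1-w_1)^q+\sum_{k=2}^mw_k^q.
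\]
As $m\to\infty$, the last expression tends to twice the right-hand side of~\eqref{eq:q}. Therefore~\eqref{eq:tri} holds for large $m$, and Lemma~\ref{lem:ext} provides the mapping.
\end{proof}

\subsection{The threshold in Hilbert spaces}

Let $\tau_0=0.5698\ldots$ be the root of $\tau^3=(1-\tau)^2$ in $(0,1)$.

\begin{theorem}\label{thm:hilbert}
Let $\delta,\tau\in(0,1)$.
\begin{enumerate}[\rm(a)]
\item If $\delta\ge\tau/\sqrt{1+\tau^3}$, then $r_n\to0$ for every continuous $f$ with property \WC{} in a Hilbert space. In particular, $(\delta,\tau)$ is admissible for Hilbert spaces.
\item If $\tau\le\tau_0$ and $\delta<\tau/\sqrt{1+\tau^3}$, there is a periodic counterexample in a Euclidean space.
\item For any $\tau$, there is such a counterexample if $\delta<\tau/\sqrt{1+\tau}$.
\end{enumerate}
Consequently, $(\delta,\tau)$ is admissible for Hilbert spaces for all $\tau\in(0,1)$ if and only if $\delta\ge1/\sqrt2$.
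\end{theorem}

The gain over Theorem~\ref{thm:opial} arises because a long run of large residuals limits the size of the next one.

\begin{lemma}\label{lem:var}
Let $\X$ be a Hilbert space. If $r_k\ge\delta d$ for $0\le k<n$, then
\[
r_n^2\le\bigl(1-\tau(1-\tau^n)\delta^2\bigr)d^2.
\]
\end{lemma}

\begin{proof}
Let $\mu_0$ be the unit mass at $x_0$, and obtain $\mu_{k+1}$ from $\tau\mu_k$ by adding the mass $1-\tau$ at $f(x_k)$. Then $\mu_k$ is a probability measure on $\M$ with mean $x_k$. If $V_k$ is its variance, then
\[
\int\norm{u-z}^2\,\mathrm d\mu_k(u)=V_k+\norm{z-x_k}^2,\qquad z\in\X.
\]
The choice $z=f(x_k)$ gives $V_k+r_k^2\le d^2$. The choice $z=x_{k+1}$ gives
\[
V_{k+1}=\tau\bigl(V_k+(1-\tau)^2r_k^2\bigr)+(1-\tau)\tau^2r_k^2=\tau V_k+\tau(1-\tau)r_k^2.
\]
Since $V_0=0$, we obtain $V_n\ge\tau(1-\tau^n)\delta^2d^2$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hilbert}]
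(a) If $r_n<\delta d$ for some $n$, apply Proposition~\ref{prop:res}~(b) with starting point $x_n$. Otherwise, Lemma~\ref{lem:var} shows that
\[
\tau^2\limsup_{n\to\infty}r_n^2\le\tau^2(1-\tau\delta^2)d^2\le\delta^2d^2,
\]
and Proposition~\ref{prop:res}~(a) applies. Admissibility follows from Remark~\ref{rem:conv}.

(c) This is~\eqref{eq:q} with $q=2$. The last assertion of the theorem follows from (a) and (c), because $2\tau^2\le1+\tau^3$ on $(0,1)$, while $\tau/\sqrt{1+\tau}\to1/\sqrt2$ as $\tau\to1$.

(b) We build an orbit that is nearly extremal in Lemma~\ref{lem:var}. The values of $f$ stay in a cluster for a long time, jump once to an orthogonal vector, and continue in a second cluster.

\smallskip\noindent\emph{Step 1: The orbit.}
Put
\[
\kappa=1-\tau+\tau^2<1,\qquad\alpha=\sqrt{\frac{1-\tau}\kappa},\qquad\beta=\frac{\tau}{\sqrt\kappa},\qquad\theta=\frac{\beta^2}{1+\tau}=\frac{\tau^2}{1+\tau^3}.
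\]
Then $\alpha^2+\beta^2=1$ and $\delta^2<\theta$. Since $(4/7)^3>(3/7)^2$, we have $\tau<4/7$, and thus
\begin{equation}\label{eq:small}
\tau+\tfrac54\tau^2<1.
\end{equation}
Let $m\ge3$. Take vectors $a,a',b,c,c'$ and $e_n,e_{m+n}$, $1\le n<m$, which are orthonormal apart from the single identification $e_{m+1}=e_1$. Define a $2m$-periodic sequence of unit vectors by
\[
u_n=\alpha a+\beta e_n,\quad u_{m+n}=\alpha a'+\beta e_{m+n}\quad(1\le n<m),\qquad u_m=u_{2m}=b,
\]
and define $x_n$ by~\eqref{eq:per}. The points $x_1,\dots,x_{2m}$ are distinct, since their $e_2$-coordinates are. Consider the linear isometry that fixes $b,c,c'$, exchanges $a$ with $a'$, and exchanges $e_n$ with $e_{m+n}$. It maps $u_n$ to $u_{n+m}$ and $x_n$ to $x_{n+m}$ for all $n$.

Fix $1\le j\le m$ and write $t=\tau^{j-1}$. The constants in the $O$-terms below depend only on $\tau$. Keeping only the terms $u_{2-m},\dots,u_{j-1}$ in~\eqref{eq:per}, we find
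\begin{equation}\label{eq:xj}
x_j=\alpha(1-t)a+(1-\tau)t\,b+\alpha\tau t\,a'+\beta h_j+O(\tau^m),
\end{equation}
where
\[
h_j=(1-\tau)\sum_{n=1}^{j-1}\tau^{j-1-n}e_n+(1-\tau)t\sum_{n=m+2}^{2m-1}\tau^{2m-n}e_n.
\]
Here $\norm{h_j}^2=\frac{1-\tau}{1+\tau}-(1-\tau)^2t^2+O(\tau^m)$, which leads to
\[
\norm{x_j}^2=\alpha^2(1-2t+2\kappa t^2)+\beta^2\frac{1-\tau}{1+\tau}+O(\tau^m).
\]
Hence, with $G(t)=1-t+\kappa t^2$, every unit vector $u$ satisfies
\begin{equation}\label{eq:dist}
\tfrac12\norm{x_j-u}^2=\theta+\alpha^2G(t)-\ip{x_j}u+O(\tau^m).
\end{equation}

\smallskip\noindent\emph{Step 2: Separation.}
We claim that, for large $m$,
\begin{equation}\label{eq:sep}
\norm{x_j-u_i}^2>2\delta^2\qquad\text{for }1\le j\le i\le2m.
\end{equation}
By symmetry we may assume $j\le m$. In view of~\eqref{eq:dist}, it suffices to show that $\alpha^{-2}\ip{x_j}{u_i}\le G(t)+O(\tau^m)$. We evaluate the left-hand side up to $O(\tau^m)$, using~\eqref{eq:xj} and $(1-\tau)\beta^2=\tau^2\alpha^2$.
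\begin{itemize}
\item If $j\le i<m$, it equals $1-t\le G(t)$.
\item If $i\in\{m,2m\}$, it equals $\kappa t$, and $G(t)-\kappa t=(1-t)(1-\kappa t)\ge0$.
\item If $m+2\le i<2m$, or if $i=m+1$ and $j=1$, it is at most $(\tau+\tau^3)t$. This does not exceed $\kappa t\le G(t)$, because $\tau^3\le(1-\tau)^2$.
\item If $i=m+1$ and $j\ge2$, it equals $2\tau t$, and $t\le\tau$. The function $G(t)-2\tau t$ decreases on $[0,\tau]$. Its value at $t=\tau$ is
\[
1-\tau-\tau^2-\tau^3(1-\tau)\ge1-\tau-\tfrac54\tau^2,
\]
which is positive by~\eqref{eq:small}.
\end{itemize}
This proves~\eqref{eq:sep}.

\smallskip\noindent\emph{Step 3: An equidistant point.}
The numbers $r_n=\norm{u_n-x_n}$ have period $m$. By~\eqref{eq:dist} and the first two cases above,
\begin{align*}
\tfrac12r_n^2&=\theta+(1-\tau)\tau^{2(n-1)}+O(\tau^m)\qquad(1\le n<m),\\
\tfrac12r_m^2&=\theta+\alpha^2+O(\tau^m).
\end{align*}
Since $\alpha^2>1-\tau$, the numbers $\sigma_n:=\frac\tau2(r_m^2-r_n^2)$ are non-negative for large $m$. Set
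\[
v=\tau\alpha(a+a')+\beta^{-1}\sum_n(\sigma_n-\tau\alpha^2)e_n,
\]
where the sum is over $n\in\{1,\dots,2m-1\}\setminus\{m,m+1\}$. As $\sigma_m=0$ and $\sigma_{m+1}=\sigma_1$, the identity $\ip v{u_n}=\sigma_n$ holds exactly for all $n$. For $1\le n<m$ we have $\sigma_n-\tau\alpha^2=-\tau(1-\tau)\tau^{2(n-1)}+O(\tau^m)$. Therefore
\[
\lim_{m\to\infty}\norm v^2=2\tau^2\alpha^2+\kappa(1-\tau)^2\frac{1+\tau^4}{1-\tau^4}\le2\tau^2+\frac{1-\tau}{1+\tau}<1,
\]
where the last inequality is equivalent to $\tau+\tau^2<1$. For large $m$ we may thus define the unit vector $p=v+(1-\norm v^2)^{1/2}c$.

With $R^2=2-\tau r_m^2$, we have $\norm{u_n-p}^2=2-2\sigma_n=R^2+\tau r_n^2$. It follows that
\begin{align*}
\norm{x_{n+1}-p}^2&=\tau\norm{x_n-p}^2+(1-\tau)\norm{u_n-p}^2-\tau(1-\tau)r_n^2\\
&=\tau\norm{x_n-p}^2+(1-\tau)R^2.
\end{align*}
By periodicity, $\norm{x_n-p}^2=R^2$ for all $n$.

\smallskip\noindent\emph{Step 4: The mapping.}
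Let $\M$ be the intersection of the closed unit ball with the convex cone generated by $u_1,\dots,u_{2m},p,c'$. The generators have non-negative inner products and $p\perp c'$, so $d=\sqrt2$. In particular $r_m^2\le2$, and~\eqref{eq:small} gives
\begin{equation}\label{eq:R}
\norm{x_j-p}^2=R^2\ge2(1-\tau)>2\tau^2>2\delta^2.
\end{equation}
Let $\gamma_i$ follow the quarter circle from $p$ to $c'$, and then the quarter circle from $c'$ to $u_i$. Each of its points has the form $z=u\cos s+c'\sin s$ with $u\in\{p,u_i\}$ and $s\in[0,\pi/2]$. Since $\ip{x_j}{c'}=0$ and $\ip{x_j}u\ge0$, we have $\norm{x_j-z}\ge\norm{x_j-u}$. Thus~\eqref{eq:sep} and~\eqref{eq:R} verify the hypothesis of Lemma~\ref{lem:ext} for $x_1,\dots,x_{2m}$. The resulting mapping is a periodic counterexample.
\end{proof}

\section{Application to rates and complexity}

\subsection{Uniform decay of residuals}

A uniform rate requires a larger tolerance than convergence does. In this case we obtain the exact threshold for every~$\tau$.

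\begin{theorem}\label{thm:rate}
Let $\delta,\tau\in(0,1)$.
\begin{enumerate}[\rm(a)]
\item If $\delta>1/\sqrt{1+\tau}$, there is $C=C(\delta,\tau)$ such that $r_n\le Cd/\sqrt n$ for all $n\ge1$, every continuous $f$ with property \WC{} in a Hilbert space, and every starting point.
\item If $\delta\le1/\sqrt{1+\tau}$, then for every $m$ there are a $\delta$-absorbing Lipschitz mapping in a Euclidean space and a starting point such that $r_n>\delta d$ for $0\le n<m$.
\end{enumerate}
With the spaces $\ell_1^N$ in place of Euclidean spaces, the conclusion of {\rm(b)} holds for all $\delta,\tau\in(0,1)$.
\end{theorem}

\begin{proof}
(a) Choose $n_0$ with $\delta^2\bigl(1+\tau(1-\tau^{n_0})\bigr)>1$. By Lemma~\ref{lem:var}, we have $r_k<\delta d$ for some $k\le n_0$. For $n>2n_0$, apply~\eqref{eq:sqrt} with starting point $x_k$. For the remaining $n$, use $r_n\le d$.

(b) Let $\M$ be the non-negative part of the unit ball of the Euclidean space with orthonormal basis $e_0,\dots,e_{m+1}$. Put $p=e_{m+1}$ and $x_1=e_0$, and for $1\le j\le m$ let $u_j=e_j$ and $x_{j+1}=\tau x_j+(1-\tau)e_j$. The recursion $\norm{x_{j+1}}^2=\tau^2\norm{x_j}^2+(1-\tau)^2$ shows that $\norm{x_j}^2>(1-\tau)/(1+\tau)$ for all $j$.

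Let $\gamma_i$ be the quarter circle from $p$ to $e_i$. If $j\le i$, each of its points $z$ is orthogonal to $x_j$, and hence
\[
\norm{x_j-z}^2=1+\norm{x_j}^2>\frac2{1+\tau}\ge\delta^2d^2.
\]
Apply Lemma~\ref{lem:ext} and start the iteration at $x_1$. The first $m$ residuals are $\norm{x_j-e_j}>\delta d$.

For the $\ell_1$-norm, use the same points in the non-negative part of its unit ball, and let the $\gamma_i$ be segments. Then $\norm{x_j-z}=2=d$ whenever $j\le i$ and $z$ lies on~$\gamma_i$.
\end{proof}

\begin{example}
Consider Krasnosel'ski\u\i's choice $\tau=1/2$ in Hilbert spaces. The pair $(\delta,1/2)$ is admissible if and only if $\delta\ge\sqrt2/3=0.471\ldots$. A uniform rate exists if and only if $\delta>\sqrt{2/3}=0.816\ldots$.
\end{example}

\subsection{Arbitrary algorithms}

The slow orbits above could be avoided by a better starting point or a different method. We now ask when this is possible in general. An \emph{algorithm} knows $\M$ and $\delta$, evaluates $f$ at points of $\M$, and returns a point of $\M$. Its choices may be adaptive and random, and only evaluations are counted.

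Let $\K$ be a compact convex subset of a finite-dimensional normed space, with diameter $d>0$ and \emph{Chebyshev radius}
\[
\rho=\min_{x\in\K}\max_{u\in\K}\norm{x-u}.
\]
Fix $1\le q<\infty$, and consider $\M=\K^s$ with the norm
\[
\norm{(x^1,\dots,x^s)}=\Bigl(\frac1s\sum_{k=1}^s\norm{x^k}^q\Bigr)^{1/q}.
\]
The diameter of $\M$ is again $d$.

\begin{theorem}\label{thm:query}
Let $0<\eta\le\delta<1$. Consider the task of finding $x$ with $\norm{f(x)-x}\le\eta d$ for a continuous mapping $f:\K^s\to\K^s$ with property \WC.
\begin{enumerate}[\rm(a)]
\item If $\delta>\rho/d$, a number of evaluations that depends only on $\eta$ suffices.
\item If $\delta<\rho/d$, there are $c,C>0$, independent of $s$, such that the following holds for all large $s$. The task can be solved with $e^{Cs}$ evaluations. Every algorithm that uses at most $e^{cs}$ evaluations fails, with probability at least $1/2$, on some $\delta$-absorbing Lipschitz mapping.
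\end{enumerate}
\end{theorem}

For the lower bound, we hide the fixed point at the end of a long path, an idea that goes back to~\cite{HPV89}. The comparison with a truncated oracle is a standard device in lower bounds for randomized optimization; cf.~\cite{WS16}. The additional requirement here is that all approximate orbits follow the path, for tolerances arbitrarily close to~$\rho$.

\begin{proof}
(a) Start~\eqref{eq:it} with $\tau=1/2$ at $(x,\dots,x)$, where $x$ attains the minimum that defines $\rho$. Then $r_0\le\rho<\delta d$, and Proposition~\ref{prop:res}~(b) applies.

(b) The upper bound follows from parts (c) and (b) of Proposition~\ref{prop:res} with $\tau=\delta/2$. For the lower bound, put $\lambda=(\rho-\delta d)/5$ and $\rho_k=\delta d+k\lambda$.

\smallskip\noindent\emph{Step 1: A random path.}
Let $\mathcal A\subset\K$ be a finite $\lambda$-net. Then $\max_{a\in\mathcal A}\norm{x-a}\ge\rho_4$ for every $x\in\K$. The function $\sum_a\mu(a)\norm{x-a}^q$ is continuous, convex in $x\in\K$, and linear in the probability vector $\mu$ on $\mathcal A$. By the minimax theorem, there is a $\mu$ for which it is at least $\rho_4^q$ for all $x\in\K$.

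Let $v\in\K^s$ have independent components with law $\mu$. For fixed $x\in\K^s$, the variable $\norm{x-v}^q$ is an average of $s$ independent variables with values in $[0,d^q]$, and its mean is at least $\rho_4^q$. Hoeffding's inequality~\cite{Hoe63} gives
\begin{equation}\label{eq:hoe}
\mathbb P\bigl(\norm{x-v}<\rho_3\bigr)\le e^{-4cs},\qquad c:=\frac{(\rho_4^q-\rho_3^q)^2}{2d^{2q}}.
\end{equation}

Put $Q=\lfloor e^{cs}\rfloor$ and $T=(Q+1)s$. Let $v_0$ have the law of $v$. Generate $v_1,\dots,v_T$ by resampling one component in each step, independently and with law $\mu$, running through the components cyclically. Each $v_j$ has the law of $v$, and for $j\ge s$ it is independent of $(v_0,\dots,v_{j-s})$. For large $s$, we also have $\norm{v_{j+1}-v_j}\le s^{-1/q}d\le\lambda$. Let $\gamma:[0,T]\to\K^s$ be the piecewise affine path with $\gamma(j)=v_j$.

\smallskip\noindent\emph{Step 2: The mapping.}
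Let $\varphi$ be the continuous function that equals $1$ on $[0,\rho_2]$, vanishes on $[\rho_3,\infty)$, and is affine in between. Define the Lipschitz mappings
\[
h(x)=\max_{0\le j<T}(j+1)\,\varphi\bigl(\norm{x-v_j}\bigr),\qquad f=\gamma\circ h.
\]
Suppose that $\norm{z-f(x)}\le\rho_1$, and let $j=\min\{\lfloor h(x)\rfloor,T-1\}$. Since $f(x)$ lies on the segment from $v_j$ to $v_{j+1}$, we have $\norm{z-v_j}\le\rho_2$. Therefore
\begin{equation}\label{eq:climb}
h(z)\ge\min\{\lfloor h(x)\rfloor+1,T\}.
\end{equation}
Along any $\delta$-orbit we thus eventually have $h=T$ and $f=v_T$, so $f$ is $\delta$-absorbing. Taking $z=x$ in~\eqref{eq:climb}, we also see that $\norm{f(x)-x}\le\delta d$ forces $h(x)=T$.

\smallskip\noindent\emph{Step 3: Slow progress.}
Consider first a deterministic algorithm. We may assume that it makes exactly $Q$ evaluations. For $0\le i\le Q$, let $h_i$ be defined like $h$, but with the maximum restricted to $j<is$, and with $h_0=0$. Then $h_i\le is$, and $f_i=\gamma\circ h_i$ depends only on $v_0,\dots,v_{is}$.

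Run the algorithm with its queries $z_0,\dots,z_{Q-1}$ answered by $f_i(z_i)$ instead of $f(z_i)$, and let $z_Q$ be its output. (Where the algorithm is undefined for these answers, extend it arbitrarily.) The point $z_0$ is deterministic, and for $i\ge1$ the point $z_i$ depends only on $v_0,\dots,v_{(i-1)s}$. Hence $z_i$ is independent of $v_j$ for each $j\ge is$. By~\eqref{eq:hoe}, the event
\[
\norm{z_i-v_j}\ge\rho_3\qquad\text{for all }0\le i\le Q\text{ and }is\le j<T
\]
has probability at least $1-(Q+1)Te^{-4cs}\ge1-4se^{-2cs}$. This exceeds $1/2$ for large~$s$.

On this event, $h(z_i)=h_i(z_i)$ for all $i$, so the modified run coincides with the true one. Moreover, $h(z_Q)\le Qs<T$, and the algorithm fails by Step~2. For a randomized algorithm, condition on its random choices and average. Among the finitely many possible mappings $f$, one then has failure probability at least~$1/2$.
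\end{proof}

\begin{example}
By Jung's theorem~\cite{Jun01}, a compact convex set of diameter $d$ in the Euclidean space $\mathbb R^N$ has Chebyshev radius at most $d\sqrt{N/(2N+2)}$, with equality for the regular simplex. If $\delta\ge1/\sqrt2$, the iteration started at the Chebyshev center therefore satisfies~\eqref{eq:sqrt}. So $O(\eta^{-2})$ evaluations suffice on every such set. If $\delta<1/\sqrt2$, the cost is exponential in the dimension on the powers of a suitable regular simplex.

For $1<q<\infty$, the supremum of $\rho/d$ over the bounded closed convex subsets of $\ell_q$ is $J_q=\max\{2^{-1/q},2^{1/q-1}\}$; see~\cite{Pru90,DB91}. This is the reciprocal of Bynum's normal structure coefficient. The argument for Theorem~\ref{thm:query}~(a) gives a dimension-free cost on all these sets if $\delta>J_q$.

Conversely, consider the convex hull of the unit vectors of $\ell_q^k$, or that of the normalized rows of a Hadamard matrix of order $k$. The diameters are $2^{1/q}$ and $2^{1-1/q}$, respectively. In both cases the vertices have biorthogonal functionals of norm one, so $\rho\ge1-1/k$. Hence, if $\delta<J_q$, Theorem~\ref{thm:query}~(b) gives an exponential lower bound on subsets of $\ell_q$.
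\end{example}

\begin{remark}
Some cases remain open. For $\tau_0<\tau<1$, Theorem~\ref{thm:hilbert} places the Hilbert space threshold between $\tau/\sqrt{1+\tau}$ and $\tau/\sqrt{1+\tau^3}$. These bounds differ by a factor of less than $2/\sqrt3$ and have the same limit as $\tau\to1$, but we have not determined the exact value. In Theorem~\ref{thm:query}, the case $\delta=\rho/d$ is not covered. Also, the Lipschitz constants of the hard mappings there are only shown to be at most $T$, which is exponential in $s$. We do not know whether the same threshold holds under a Lipschitz bound independent of~$s$.
\end{remark}

\end{document}
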